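# Relaxed Distances Between Bounded-Degree Graphs: Tight Round Bounds for Anonymous Distributed Algorithms

Claude

*Autonomous unpublished manuscript*

***Abstract*—The relaxed chemical distance is the minimum of $\|AP-PB\|_p$ over doubly stochastic matrices $P$. Moharrer et al. showed how to distribute an ADMM iteration for this problem. We determine how many rounds any algorithm of this kind needs. We consider $n$-node graphs with a fixed degree bound $\Delta\ge3$, and deterministic algorithms that use the same communication network without node identifiers. Messages, local computation, and global reductions are unrestricted. To estimate the distance within a sufficiently small fraction $\varepsilon$ of its largest possible value, $\Theta(\min\{n,\,n^{1-1/p}/\varepsilon\})$ rounds are necessary and sufficient for each fixed $p>1$. For $p=1$ and $\varepsilon\ge n^{-1/2}$, the answer is $\Theta(\varepsilon^{-1}\log n)$. Both bounds follow from a sharp quantitative form of Tinhofer's theorem. For every $k$ up to a constant fraction of $n$, we determine the largest distance between two such graphs that $k$ rounds of color refinement cannot distinguish, up to factors that depend only on $\Delta$.**

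***Index Terms*—Graph Distances, Lower Bounds, Color Refinement, ADMM, Distributed Algorithms**

## I. Introduction

Clustering or searching a collection of graphs requires comparing graphs whose nodes have no known correspondence. Bento and Ioannidis [2] proposed a tractable family of pseudometrics for this purpose. For adjacency matrices $A,B\in\{0,1\}^{n\times n}$, its basic member is

$$d_p(A,B)=\min_{P\in\mathcal W^n}\|AP-PB\|_p, \tag{1}$$

where $\mathcal W^n$ is the set of doubly stochastic matrices and the norm is entry-wise.

Moharrer, Gao, Wang, Bento, and Ioannidis [1] distribute Prob. (1) using the Alternating Direction Method of Multipliers (ADMM). For $p>1$ the objective is not separable, which they overcome with an inner loop and a parallel proximal operator. Their complexity bound [1, Eq. (23)] is proportional to the number of outer iterations, which they do not bound in terms of $n$. They report that about 100 iterations usually suffice, and they leave further acceleration open.

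We determine how far such acceleration can go. We study *anonymous algorithms*: deterministic algorithms that run on the network of [1] and never use the names of nodes. This class contains the algorithm of [1] under every choice of its parameters.

On bounded-degree graphs, the largest value of $d_p$ has order $n^{2/p-1}$. We therefore measure errors in terms of $\bar d_p=n^{1-2/p}d_p$. Note that $\bar d_2=d_2$. All our results are governed by the function

$$\Psi_p(n,k)=\min\Big\{1,\ \frac{n^{1-1/p}}{k}\,\min\Big\{\frac{p}{p-1},\ 1+\ln\frac nk\Big\}\Big\}. \tag{2}$$

Our contributions are as follows.

- For all $p\in[1,\infty]$ and $1\le k\le cn$, where $c>0$ is an absolute constant, we construct two graphs of maximum degree three that $k$ rounds of color refinement cannot distinguish and that satisfy $\bar d_p\ge c\Psi_p(n,k)$.
- We prove that the construction is optimal. Every such indistinguishable pair of maximum degree $\Delta$ satisfies $\bar d_p=O(\Delta^2\Psi_p(n,k))$.
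- We deduce matching upper and lower round bounds for anonymous algorithms on bounded-degree graphs. At a small fixed accuracy, the number of rounds is $\Theta(\log n)$ for $p=1$ and $\Theta(n^{1-1/p})$ for each fixed $p>1$.

Thus $p>1$ presents a second obstacle to parallelism, unrelated to separability. For the Frobenius norm, the algorithm of [1] needs $\Omega(\sqrt n)$ outer iterations in the worst case to reach a small constant additive error. This remains true if the objective is replaced by its separable square.

Sec. II discusses earlier work, and Sec. III defines the model. Sec. IV states the bounds on the distance and describes the construction. Sec. V derives the round bounds, and Sec. VI lists what remains open. The proofs are in the appendices.

## II. Related Work

**Fractional Isomorphism.** Tinhofer [3] and Ramana, Scheinerman, and Ullman [4] proved that $d_p(A,B)=0$ exactly when color refinement never distinguishes the two graphs. A witness is the matrix that averages over the stable color classes. Grohe et al. [5] use this matrix to reduce linear programs. Our upper bound averages the corresponding matrices of partitions that are not yet stable.

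The closest approximate result is due to Böker [6]; see also [7]. For cut-norm and spectral-norm analogues of (1), Böker shows that two graphs are close exactly when their tree homomorphism densities are close. That theorem uses the normalization for dense graphs, under which all large bounded-degree graphs are close. Its compactness proof gives no rate.

**Color Refinement.** Krebs and Verbitsky [8] and Kiefer and McKay [9] show that color refinement can take nearly $n$ rounds. These results do not say how many rounds are needed to separate graphs that are far apart. Dahan et al. [10] and Pikhurko and Verbitsky [11] study that question for the Weisfeiler–Leman *dimension* and the unrelaxed edit distance of dense graphs. We study the number of rounds and the relaxed distance.

**Distributed Optimization.** The inability of anonymous processors to distinguish equal local views goes back to Angluin [12]. Chen et al. [13] use this principle for linear programs, and Lemma V.1 is another instance of it.

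Lower bounds of order $1/k$ are known for first-order methods on general bilinear saddle-point problems [14]. Their instances are not of the form (1), whose only data are two unweighted graphs. On the algorithmic side, smoothing [15] gives the rate $O(\sqrt n/k)$ for $p=2$ and bounded degree, given projections onto $\mathcal W^n$. Area convexity [16] gives the rate $1/k$, up to logarithmic factors, for $\ell_1$ objectives over a simplex. Our upper bound is therefore to be expected at these two exponents. We know of no earlier matching lower bound for (1) at any exponent.

**Proof Techniques.** The upper bound uses Hopcroft's "smaller half" counting [17] and Doob's maximal inequality [18] in its dual form [19]. The lower bound obtains expansion from Kazhdan's property (T) [20], [21], an idea due to Margulis [22].

## III. Technical Preliminary

### A. Basic Definitions and Notations

Graphs are simple and undirected, and we identify them with their adjacency matrices. We write $[n]=\{1,\dots,n\}$. For $p\in[1,\infty]$, we set

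$$\theta=1-1/p,\qquad q=1/\theta=p/(p-1)\in[1,\infty].$$

The notation $x\lesssim y$ means that $x\le Cy$ for an absolute constant $C$. We write $|M|$ for the entry-wise absolute value of a matrix $M$.

We use three standard facts.

- By Hölder's inequality, the absolute values of any $s$ entries of $M$ sum to at most $s^\theta\|M\|_p$.
- Multiplication on either side by a doubly stochastic matrix does not increase $\|M\|_p$.
- Multiplication on either side by an adjacency matrix of maximum degree $\Delta$ increases $\|M\|_p$ by a factor of at most $\Delta$.

The uniform matrix $P=\mathbf 1\mathbf 1^\top/n$ shows that $\bar d_p\le\Delta$ for graphs of maximum degree at most $\Delta$. If $A$ is a cycle and $B=0$, then $\|AP-PB\|_1=2n$ for every $P\in\mathcal W^n$, so $\bar d_p\ge2$. This justifies our normalization.

### B. Color Refinement

Color refinement, or the Weisfeiler–Leman algorithm, starts with a constant coloring $\chi_0$. It sets

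$$\chi_{t+1}(i)=\big(\chi_t(i),\ \{\!\{\chi_t(j):j\sim i\}\!\}\big),$$

where double braces denote a multiset. The color $\chi_t(i)$ is equivalent to the isomorphism type of the rooted tree of all walks of length at most $t$ from $i$.

The *round-$t$ histogram* of a graph is the multiset of its round-$t$ colors. We write $A\equiv_kB$ if the round-$k$ histograms agree. A matrix is *$t$-colored* if its $(i,j)$ entry depends only on $(\chi^A_t(i),\chi^B_t(j))$.

### C. Anonymous Algorithms

The network of [1] for Prob. (1) has a variable processor $\mathsf v_{ij}$ and a residual processor $\mathsf f_{ij}$ for each pair $(i,j)$. It also has one processor for each row and each column. There are four types of links:

- $\mathsf f_{ij}$ to $\mathsf v_{i'j}$, whenever $i'\sim i$ in $A$;
- $\mathsf f_{ij}$ to $\mathsf v_{ij'}$, whenever $j'\sim j$ in $B$;
- row $i$ to $\mathsf v_{ij}$;
- column $j$ to $\mathsf v_{ij}$.

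In an *anonymous algorithm*, every processor and every link holds a state, which initially records only its type. A round has two steps.

1. Each processor updates its state as a function of its own state, the multiset of (link state, neighbor state) pairs on its links, and the multiset of the states of all processors.
2. Each link updates its state as a function of its own state and the new states of its endpoints.

The update functions are arbitrary and deterministic. They may depend on the round and on parameters such as $n$ and $p$, but not on the indices $i,j$. The global multiset in the first step allows any number of reduce and broadcast operations in one round.

The algorithm may output an estimate, which is a function of the multiset of final states. It may also output a matrix $Z$, whose $(i,j)$ entry is a function of the final state of $\mathsf v_{ij}$.

### D. Two Known Results

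**Doob's Inequality [18].** Let $E_0,E_1,\dots$ be the matrices that average a vector over the classes of successively finer partitions of $[n]$. For $1\le p<\infty$ and every vector $g\ge0$,

$$\|\max_t E_tg\|_q\le p\,\|g\|_q. \tag{3}$$

**Property (T).** For distinct $i,j\in[3]$ and $f\in\mathbb F_2[\xi]$, let $e_{ij}(f)$ be the $3\times3$ identity matrix with $f$ added in position $(i,j)$. Let $\Gamma$ be the group that these matrices generate. List the matrices $e_{ij}(1)$ and $e_{ij}(\xi)$ as $g_1,\dots,g_{12}$. They are involutions. They generate $\Gamma$, since $e_{ij}(f)e_{ij}(f')=e_{ij}(f+f')$ and $[e_{il}(f),e_{lj}(f')]=e_{ij}(ff')$ for distinct $i,j,l$.

The group $\Gamma$ has property (T). Indeed, by [21, Thm. 1.1], this holds for the elementary $3\times3$ group over every finitely generated ring with unit. Thus there is an absolute constant $\alpha>0$ such that

$$\max_s\|g_sf-f\|_2\ge\alpha\|f\|_2 \tag{4}$$

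for every vector $f$ in every unitary representation of $\Gamma$ that has no nonzero invariant vector.

## IV. Main Results

### A. A Quantitative Form of Tinhofer's Theorem

**Theorem IV.1.** *There is an absolute constant $c>0$ with the following property. For all $p\in[1,\infty]$ and all integers $n,k$ with $1\le k\le cn$, there are $n$-node graphs $A,B$ of maximum degree three such that*

$$A\equiv_kB\qquad\text{and}\qquad\bar d_p(A,B)\ge c\,\Psi_p(n,k).$$

**Theorem IV.2.** *There is an absolute constant $C$ with the following property. Let $p\in[1,\infty]$ and $1\le k\le n$, and let $A,B$ be $n$-node graphs of maximum degree at most $\Delta$.*

*(a) If $A\equiv_kB$, then $\bar d_p(A,B)\le C\Delta^2\Psi_p(n,k)$.*

*(b) Whether or not $A\equiv_kB$, some $(k-1)$-colored matrix $P\in\mathcal W^n$ satisfies*

$$n^{1-2/p}\|AP-PB\|_p\le\bar d_p(A,B)+C\Delta^2\Psi_p(n,k).$$

*For $k=n$, the last term can be omitted.*

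The proofs are in Appendices A and B. For example, take $p=2$ and $k=\lfloor\sqrt n\rfloor$. Theorem IV.1 then gives two graphs that look identical for $k$ rounds, although no doubly stochastic matrix improves on the uniform matrix by more than a constant factor.

### B. The Hard Instances

**Two Actions.** Let $X_r=(\mathbb F_2^r)^3$, with coordinates $x_{i,h}$ for $i\in[3]$ and $0\le h<r$. The indeterminate $\xi$ can act on $\mathbb F_2^r$ by either of the shifts

$$(u_0,\dots,u_{r-1})\mapsto(u_1,\dots,u_{r-1},0),\qquad(u_0,\dots,u_{r-1})\mapsto(u_1,\dots,u_{r-1},u_0).$$

Matrix-vector multiplication then defines two actions of $\Gamma$ on $X_r$. We denote them by $\gamma\cdot x$ and $\gamma\circ x$, respectively. We label each $x$ by the bit $\ell(x)=x_{1,0}$.

A product of fewer than $r$ generators has entries of degree less than $r$. For $h<r$, the first bit of $\xi^hu$ is $u_h$ under both shifts. Hence

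$$\ell(\gamma\cdot x)=\ell(\gamma\circ x)\quad\text{whenever $\gamma$ is a product of fewer than $r$ generators.} \tag{5}$$

**Positions.** Fix integers $r\ge3$ and $b\ge1$, and put $m=8^r$ and $N=8^b$. Let $L\le N$ be a power of two, possibly $1$.

A *position* is a pair $\omega=(z,j)\in X_b\times\mathbb Z_{24}$. We call $z$ its *address* and $j$ its *layer*. Split $X_b$ into $N/L$ ordered lists $(z_1,\dots,z_L)$. For each list, form the cycle

$$(z_1,1),\dots,(z_L,1),\ (z_1,2),\dots,(z_L,2),\ \dots,\ (z_L,24).$$

We call these cycles *tracks*. Each track has even length, so we can give its edges the types $0$ and $1$ alternately.

**Nodes.** A *cell* is a tuple $(z,j,x,\beta)$, where $(z,j)$ is a position, $x\in X_r$, and $\beta\in\mathbb F_2$. Its seven *label bits* are $\ell(x)$, $\ell(z)$, and five bits that encode $j$.

Let $Y$ be the tree consisting of a path $a_1,\dots,a_8$, a path $y_1,\dots,y_{21}$, and the edge $a_3y_1$. We call its 29 nodes *roles*. Both graphs contain one copy of $Y$ for each cell, for a total of $29\cdot48Nm=1392Nm$ nodes. We add isolated nodes to reach any prescribed order $n\ge1392Nm$.

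**Edges Between Cells.** Every remaining edge joins two nodes with the same role.

1. *Track edges.* For each edge $\{\omega,\omega'\}$ of a track and each $(x,\beta)$, join the cells $(\omega,x,\beta)$ and $(\omega',x,\beta)$. Do so at roles $a_1,a_5,a_7$ if the edge has type $0$, and at roles $a_2,a_4,a_8$ if it has type $1$.
2. *Address edges.* At role $y_s$, for $s\in[12]$, join $(z,j,x,\beta)$ to $(z',j,x,\beta+1)$. Here $z'=g_s\cdot z$ if $j=2$, and $z'=z$ otherwise.
3. *Data edges.* At role $y_{13}$, join $(z,j,x,\beta)$ to $(z,j,x',\beta+1)$. If $j$ is odd, then $x'=x$. If $j=2s$ with $s\in[12]$, then $x'=g_s\cdot x$ in $A$ and $x'=g_s\circ x$ in $B$.
4. *Label edges.* At role $y_{13+i}$, for $i\in[7]$, join $(z,j,x,0)$ to $(z,j,x,1)$ if their $i$-th label bit is $1$.

The edges at each role form a matching, and role $a_3$ has none. Both graphs therefore have maximum degree three. They differ only in their data edges.

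**Lemma IV.3.** *These graphs satisfy $A\equiv_kB$ for all $k\le(r-2)L$.*

**Lemma IV.4.** *For all $P\in\mathcal W^n$ and $p\in[1,\infty]$, these graphs satisfy*

$$Nm\lesssim\big(n^{2\theta}+L(nm)^\theta\big)\,\|AP-PB\|_p. \tag{6}$$

The proofs are in Appendices A-B and A-C. Intuitively, a walk must apply $r$ generators before it can detect a difference, and each change of generator costs $L$ steps. A matrix $P$ with a small residual, however, induces nearly the same coupling of the two actions in all twelve even layers. This coupling is then nearly invariant under $\Gamma$, which is incompatible with the labels.

The difficulty is to compare distant layers. The row and column constraints control $P$ only through $\|AP-PB\|_1$. Using this control at each of $L$ steps would give the factor $Ln^{2\theta}$ in (6), and hence no polynomial round bound at constant accuracy. The path $a_1,\dots,a_8$ avoids this loss. It produces a quantity that is conserved along tracks, up to an error that involves only $O(nm)$ entries of the residual.

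## V. Parallel Complexity

### A. Optimal Round Bounds

Row, column, and global aggregation do not let an anonymous algorithm outrun color refinement.

**Lemma V.1.** *The matrix output by a $k$-round anonymous algorithm is $k$-colored. Its estimate depends only on the round-$k$ histograms of the two input graphs.*

**Theorem V.2.** *There are absolute constants $c,C>0$ such that the following hold for all $p\in[1,\infty]$.*

*(a) Let $1\le k\le cn$. Every $k$-round anonymous algorithm estimates $\bar d_p$ with error at least $c\Psi_p(n,k)$ on some pair of $n$-node graphs of maximum degree three.*

*(b) Let $1\le k\le cn$. There is an $n$-node graph $A$ of maximum degree three such that, on input $(A,A)$, the output $Z$ of every $k$-round anonymous algorithm satisfies*

$$n^{1-2/p}\Big(\|AZ-ZA\|_p+6\min_{P\in\mathcal W^n}\|Z-P\|_p\Big)\ge c\Psi_p(n,k).$$

*(c) Let $1\le k\le n$. Some $(k+1)$-round anonymous algorithm outputs a doubly stochastic matrix and its normalized objective value. On graphs of maximum degree at most $\Delta$, this value exceeds $\bar d_p$ by at most $C\Delta^2\Psi_p(n,k)$. For $k=n$, it equals $\bar d_p$.*

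Part (b) shows that a good alignment is hard to find even when the two graphs are identical.

**Corollary V.3.** *Fix $\Delta\ge3$ and $p$. Let $n$ be sufficiently large and let $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is an absolute constant. The least number of rounds in which an anonymous algorithm can estimate $\bar d_p$ within $\varepsilon$, on all $n$-node graphs of maximum degree at most $\Delta$, is*

$$\Theta\big(\min\{n,\ n^{1-1/p}/\varepsilon\}\big)\quad\text{if }p>1,$$

$$\Theta\big(\varepsilon^{-1}\log n\big)\quad\text{if }p=1\text{ and }\varepsilon\ge n^{-1/2}.$$

The proofs are in Appendix C.

### B. Consequences for ADMM

An outer iteration of [1, Alg. 1] takes $O(1)$ rounds in our model. To see this, store the local copies and their dual variables on the links. All of them start at zero. Each local primal step minimizes a strictly convex function that is unchanged when its coordinates are permuted together with their data. Each coordinate of the minimizer is therefore determined by its own data and the multiset of data at that processor. The averaging and dual steps have the same property.

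The inner loop [1, Algs. 2 and 3] communicates only by reduce and broadcast operations. Once each residual processor has recorded the multiset of its link states, every processor can replay the whole inner loop from the global multiset.

The lower bounds of Corollary V.3 thus apply to the number of *outer* iterations. They hold for all penalty parameters, inner iteration counts, and bisection accuracies. They also hold under over-relaxation, momentum, and residual-based adaptation of the penalty.

### C. Constraints and Node Features

The general problem in [1] restricts the support of $P$ to a set $\mathcal Q$ and adds a nonnegative linear cost. Suppose that both the membership of $(i,j)$ in $\mathcal Q$ and its cost are fixed functions of the round-$h$ colors of $i$ and $j$. Suppose also that pairs of equal color are allowed and have zero cost. This covers the `all`, `degree`, and `WL`$h$ constraints of [1].

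An anonymous algorithm can compute these data and switch off the unused processors in $h+1$ rounds. The optimum is still zero on $(A,A)$ and is at least $d_p(A,B)$ on $(A,B)$. The proof of Theorem V.2(a) therefore applies with $k+h+1$ in place of $k$.

## VI. Conclusions

For a fixed degree bound $\Delta\ge3$ and $k\le cn$, $k$ rounds of color refinement determine the normalized relaxed chemical distance with worst-case error $\Theta(\Psi_p(n,k))$. Anonymous algorithms cannot do better. At a small fixed accuracy, this separates $p=1$ exponentially from every fixed $p>1$.

The lower bounds are asymptotic and have very small constants, so they do not conflict with the experiments in [1]. They do not cover algorithms that use node identifiers or random symmetry breaking. The matching algorithm uses large messages and unrestricted local computation. We do not know whether a constant number of scalars per link suffices to attain the same rate for every $p$. The exact dependence on $\Delta$ also remains open.

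## Appendix A: Proof of the Lower Bound

We first derive Theorem IV.1 from Lemmas IV.3 and IV.4. We then prove these lemmas and the auxiliary results that they use.

### A. Proof of Theorem IV.1

Put $\kappa=\min\{q,1+\ln(n/k)\}\ge1$ and $r=2+\lceil\kappa/3\rceil$. Then $m=8^r\le512\cdot2^\kappa$. Since $\kappa\theta\le1$ and $\kappa\le1+\ln(n/k)$, we have

$$m^\theta\le1024,\qquad m\le1024\,(n/k)^{\ln2}.$$

Let $L\ge1$ be the least power of two with $(r-2)L\ge k$. Then $L\le2k$ and $L\le1+6k/\kappa$. It follows that $Lm\le2048\,n\,(k/n)^{1-\ln2}$. If $k\le cn$ for a small enough $c$, then $8\cdot1392\,Lm\le n$.

Let $N$ be the largest power of eight with $1392Nm\le n$. Then $N>L$ and $n\lesssim Nm$, so the construction is defined. Lemma IV.3 gives $A\equiv_kB$. Lemma IV.4 gives $n\lesssim(n^{2\theta}+Ln^\theta)\,d_p(A,B)$. Hence

$$\bar d_p(A,B)=n^{2\theta-1}d_p(A,B)\gtrsim\frac1{1+Ln^{-\theta}}\ge\frac1{2+6k/(\kappa n^\theta)}\ge\frac18\Psi_p(n,k).\qquad\square$$

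### B. Proof of Lemma IV.3

A node has at most one neighbor of each role. A walk is therefore determined by its starting node and its sequence of roles. Fix a starting node in a cell $(\omega,x,\beta)$. We prove the following two claims by induction on the length $t\le k$.

- The same role sequences define walks of length $t$ in $A$ and in $B$.
- Corresponding walks end in cells $(\omega',\gamma\cdot x,\beta')$ and $(\omega',\gamma\circ x,\beta')$, where $\gamma$ is the product of the generators on the data edges used.

The second claim is preserved by every step that is available in both graphs. To see that the same steps are available, it suffices to show that $\ell(\gamma\cdot x)=\ell(\gamma\circ x)$.

Group the generators used by the walk into maximal runs of equal generators. Each run has product $g_s$ or $1$. Between two runs, the walk moves between different even layers, so it crosses an odd layer. Only track edges change the position in an odd layer, so this crossing takes at least $L$ steps. There are thus at most $1+k/L\le r-1$ runs, and (5) applies.

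The two trees of walks of length at most $k$ are therefore isomorphic. Hence every node has the same round-$k$ color in both graphs. $\square$

### C. Proof of Lemma IV.4

We use three lemmas. We regard a nonnegative function on a finite set as a measure. Given an action of $\Gamma$ on $X_r\times X_r$, define the *defect* of a measure $\mu$ on this set by

$$\operatorname{def}(\mu)=\mu\{\ell(x)\ne\ell(x')\}+\sum_{s=1}^{12}\|g_s\mu-\mu\|_1 .$$

**Lemma A.1.** *Let $r\ge1$, and let $\mu$ be a measure on $X_r\times X_r$.*

*(a) For the action $(x,x')\mapsto(\gamma\cdot x,\gamma\cdot x')$, we have $\mu\{x\ne x'\}\lesssim\operatorname{def}(\mu)$.*

*(b) For the action $(x,x')\mapsto(\gamma\cdot x,\gamma\circ x')$, we have $\mu\{x'_{2,0}=1\}\lesssim\operatorname{def}(\mu)$.*

The proof is in Appendix A-D. Now fix $P\in\mathcal W^n$ and put $\eta=\|AP-PB\|_1$. Let $\pi$ be the block of $P$ whose rows and columns have role $y_{21}$. It is a measure on pairs of cells. For $s\in[13]$, let $M_s$ and $M'_s$ be the permutation matrices of the perfect matchings at role $y_s$ in $A$ and $B$.

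**Lemma A.2.** *Each of the following quantities is $\lesssim\eta$:*

*(i) the 1-norm distance from $I_{29}\otimes\pi$ to the restriction of $P$ to the non-isolated nodes;*

*(ii) the total amount by which the column sums of $\pi$ fall short of $1$;*

*(iii) the mass of $\pi$ on pairs of cells that differ in some label bit;*

*(iv) $\|M_s\pi M'_s-\pi\|_1$, for each $s\in[13]$.*

The proof is in Appendix A-E. For a position $\omega$ and for $s\in[12]$, define measures on $X_r\times X_r$ by

$$\pi_\omega(x,x')=\sum_{\beta,\beta'}\pi\big((\omega,x,\beta),(\omega,x',\beta')\big),\qquad\mu_s=\sum_{z\in X_b}\pi_{(z,2s)}.$$

**Lemma A.3.** *Let $\zeta=\eta+L(nm)^\theta\|AP-PB\|_p$. Then $\|\mu_s-\mu_1\|_1\lesssim\zeta$ for all $s\in[12]$.*

The proof is in Appendix A-F. We now bound $\mu_1\{x'_{2,0}=1\}$ from both sides.

*Upper bound.* Let $\Gamma$ act as in Lemma A.1(b). Data edges preserve positions and apply $g_s$ in layer $2s$. Lemma A.2(iv), for role $y_{13}$, therefore gives $\|g_s\mu_s-\mu_s\|_1\lesssim\eta$. By Lemma A.3,

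$$\|g_s\mu_1-\mu_1\|_1\le\|g_s\mu_s-\mu_s\|_1+2\|\mu_s-\mu_1\|_1\lesssim\zeta.$$

Together with Lemma A.2(iii), this gives $\operatorname{def}(\mu_1)\lesssim\zeta$. Hence $\mu_1\{x'_{2,0}=1\}\lesssim\zeta$.

*Lower bound.* Layer 2 contains exactly $Nm$ cells with $x'_{2,0}=1$. By Lemma A.2(ii), their columns in $\pi$ have total mass $Nm-O(\eta)$. By Lemma A.2(iii), only $O(\eta)$ of this mass comes from rows in other layers.

Let $\sigma(z,z')$ be the mass of $\pi$ between positions $(z,2)$ and $(z',2)$. Lemma A.2(iii) and (iv), applied to the address edges, give $\operatorname{def}(\sigma)\lesssim\eta$ for the action in Lemma A.1(a). That lemma, with $b$ in place of $r$, gives $\sigma\{z\ne z'\}\lesssim\eta$.

All the remaining mass joins equal positions in layer 2, so $\mu_1$ counts it. Thus $\mu_1\{x'_{2,0}=1\}\ge Nm-O(\eta)$.

The two bounds give $Nm\lesssim\zeta$. Since $\eta\le n^{2\theta}\|AP-PB\|_p$, inequality (6) follows. $\square$

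### D. Proof of Lemma A.1

Let $f$ be the indicator of a subset of a finite set on which $\Gamma$ acts. Let $f_0$ be its component orthogonal to the invariant functions. For every $\gamma\in\Gamma$, inequality (4) gives

$$\|\gamma f-f\|_1=\|\gamma f_0-f_0\|_2^2\le4\|f_0\|_2^2\le\frac4{\alpha^2}\sum_s\|g_sf-f\|_2^2=\frac4{\alpha^2}\sum_s\|g_sf-f\|_1.$$

Apply this to the level sets $\{\mu>t\}$ and integrate over $t>0$. We obtain $\|\gamma\mu-\mu\|_1\lesssim\sum_s\|g_s\mu-\mu\|_1$. For the set $\mathcal B=\{\ell(x)\ne\ell(x')\}$, it follows that

$$\mu(\gamma^{-1}\mathcal B)\lesssim\operatorname{def}(\mu)\qquad\text{for all }\gamma\in\Gamma. \tag{7}$$

(a) Choose a uniformly random polynomial $f=\sum_{h<r}f_h\xi^h$. Then choose $\gamma$ uniformly among $e_{12}(f)$, $e_{13}(f)$, and $e_{12}(f)e_{21}(1)$. Fix $x\ne x'$, and put $w=x+x'=(w_1,w_2,w_3)$.

If $w_2\ne0$, then $\ell(e_{12}(f)\cdot w)=w_{1,0}+\sum_hf_hw_{2,h}$ is a uniform bit. If $w_3\ne0$, the second choice gives a uniform bit in the same way. Otherwise, $e_{21}(1)\cdot w$ has second component $w_1\ne0$, and the third choice gives a uniform bit.

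By linearity, $(x,x')\in\gamma^{-1}\mathcal B$ with probability at least $1/6$. Averaging (7) over $\gamma$ proves (a).

(b) Take $\gamma=e_{12}(\xi^r)$. The element $\xi^r$ acts as zero under the first shift and as the identity under the second. Hence $\gamma\cdot x=x$ and $\ell(\gamma\circ x')=\ell(x')+x'_{2,0}$. It follows that $\{x'_{2,0}=1\}\subseteq\mathcal B\cup\gamma^{-1}\mathcal B$, and (7) proves (b). $\square$

### E. Proof of Lemma A.2

*Step 1: $P$ nearly preserves colors.* Let $\delta_t$ be the mass of $P$ on pairs with different round-$t$ colors, so that $\delta_0=0$. For each round-$t$ color $a$, let $f_a$ and $f'_a$ be its indicator vectors in $A$ and $B$. Double stochasticity gives

$$\sum_a\|f_a-Pf'_a\|_1=\sum_a\|f'_a-P^\top f_a\|_1=2\delta_t.$$

The vectors $w_a=Af_a$ and $w'_a=Bf'_a$ have entries in $\{0,1,2,3\}$, and

$$w_a-Pw'_a=A(f_a-Pf'_a)+(AP-PB)f'_a.$$

Thus $\sum_a\|w_a-Pw'_a\|_1\le6\delta_t+\eta$. By symmetry, the same bound holds for $\sum_a\|w'_a-P^\top w_a\|_1$. Consequently,

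$$\sum_{a,i,j}P_{ij}\big(w_a(i)-w'_a(j)\big)^2=\sum_a\Big(\langle w_a,w_a-Pw'_a\rangle+\langle w'_a,w'_a-P^\top w_a\rangle\Big)\le6(6\delta_t+\eta).$$

If $i$ and $j$ first receive different colors in round $t+1$, then $w_a(i)\ne w'_a(j)$ for some $a$. Hence $\delta_{t+1}\le37\delta_t+6\eta$, and so $\delta_{27}\lesssim\eta$.

*Step 2: colors determine roles.* Regard the isolated nodes as having one additional role. The nodes of degree one are exactly those of role $y_{21}$. Edges between cells preserve roles. The distance from a non-isolated node to the nearest node of degree one therefore equals the distance in $Y$ from its role to $y_{21}$.

This distance is at most 26. It determines the role, except within the pairs $\{a_1,a_5\}$ and $\{a_2,a_4\}$. Nodes of roles $a_1$ and $a_5$ have degrees two and three. A node of role $a_2$ has a neighbor of degree two, whereas a node of role $a_4$ does not. Thus $\chi_{27}$ determines the role, by the same rule in both graphs.

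*Step 3: comparison of blocks.* Let $P'$ be obtained from $P$ by deleting the entries between different roles. Write $P^y$ for its block at role $y$. Steps 1 and 2 give $\|P-P'\|_1\lesssim\eta$, which proves (ii). They also give

$$\|AP'-P'B\|_1\le\eta+6\|P-P'\|_1\lesssim\eta.$$

For an edge $yy'$ of $Y$, the $(y,y')$ block of $AP'-P'B$ is $P^{y'}-P^y$. Since $Y$ is connected and has constant size, $\|P^y-\pi\|_1\lesssim\eta$ for all $y\in Y$. This proves (i).

The degree of a node of role $y_{13+i}$ is two plus its $i$-th label bit. The mass of $P^{y_{13+i}}$ on pairs that differ in this bit is thus at most $\delta_1$. Together with (i), this proves (iii).

Finally, the $(y_s,y_s)$ block of $AP'-P'B$ is $M_sP^{y_s}-P^{y_s}M'_s$. Together with (i) and $(M'_s)^2=I$, this proves (iv). $\square$

### F. Proof of Lemma A.3

Identify roles with standard basis vectors, and put

$$\phi_0=a_1-a_5+a_7,\qquad\phi_1=a_2-a_4+a_8.$$

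The adjacency matrix of $Y$ exchanges these two vectors:

$$Y\phi_0=a_2-(a_4+a_6)+(a_6+a_8)=\phi_1,$$

$$Y\phi_1=(a_1+a_3)-(a_3+a_5)+a_7=\phi_0.$$

A *site* is a pair $u=(\omega,\tau)$, where $\omega$ is a position and $\tau\in\{0,1\}$. Its two neighbors are $(\omega,1-\tau)$ and $(\omega',\tau)$, where $\{\omega,\omega'\}$ is the track edge of type $\tau$ at $\omega$. The $48N$ sites form one cycle for each track. Orient these cycles, and write $u\pm1$ for the neighbors of $u$.

For $u=(\omega,\tau)$, define an $n\times m$ matrix $\Phi_u$ as follows. Its column $x$ equals $\phi_\tau$ on each of the two cells $(\omega,x,0)$ and $(\omega,x,1)$, and is zero elsewhere. Each column has six nonzero entries, all equal to $\pm1$. The columns of all the matrices $\Phi_u$ have pairwise disjoint supports.

Only tree edges and track edges meet these supports. The identities above therefore give

$$A\Phi_u=B\Phi_u=\Phi_{u-1}+\Phi_{u+1}. \tag{8}$$

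On these vectors, $AP=PB$ is a discrete wave equation. Its conserved quantity is the $m\times m$ matrix

$$W_u=\tfrac13\big(\Phi_u^\top P\Phi_u-\Phi_{u+1}^\top P\Phi_{u-1}\big).$$

Indeed, (8) gives the exact identity

$$\Phi_{u+1}^\top(AP-PB)\Phi_u=(\Phi_u+\Phi_{u+2})^\top P\Phi_u-\Phi_{u+1}^\top P(\Phi_{u-1}+\Phi_{u+1})=3(W_u-W_{u+1}).$$

Over all sites, the left-hand sides involve $48N(6m)^2\le2nm$ entries of $AP-PB$. Each of these entries occurs once, with coefficient $\pm1$. By Hölder's inequality,

$$\nu:=\sum_u\|W_u-W_{u+1}\|_1\le(nm)^\theta\|AP-PB\|_p. \tag{9}$$

Next, replace $P$ by $I_{29}\otimes\pi$ in the definition of $W_u$, for $u=(\omega,\tau)$. The first term becomes $\pi_\omega$, because $\|\phi_\tau\|_2^2=3$. The second term vanishes, because the sites $u+1$ and $u-1$ use the two orthogonal vectors $\phi_0$ and $\phi_1$. Lemma A.2(i) and the disjointness of the supports now give

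$$\sum_{\omega,\tau}\|W_{(\omega,\tau)}-\pi_\omega\|_1\lesssim\eta. \tag{10}$$

For each address $z$, the sites $((z,2),0)$ and $((z,2s),0)$ lie on the same cycle. The 1-norm distance between their matrices $W$ is at most the contribution of that cycle to $\nu$. Each cycle belongs to exactly $L$ addresses. Summing over $z$ and using (10), we obtain

$$\|\mu_s-\mu_1\|_1\lesssim\eta+L\nu.$$

The lemma follows from (9). $\square$

## Appendix B: Proof of the Upper Bound

### A. Proof of Theorem IV.2

Let $\mathcal C_t(i)$ be the round-$t$ color class of node $i$ in $A$. Let $E_t$ be the matrix with entries $1/|\mathcal C_t(i)|$ for $j\in\mathcal C_t(i)$ and zero elsewhere. It is symmetric and doubly stochastic. Put $\kappa=\min\{q,1+\ln(n/k)\}$.

**Lemma B.1.** *Some convex combination $S_A$ of $E_0,\dots,E_{k-1}$ satisfies*

$$\|AS_A-S_AA\|_p\lesssim\Delta^2n^{1/p}\kappa/k.$$

The proof is in Appendix B-B. If $\Psi_p(n,k)=1$, the uniform matrix proves both inequalities of the theorem. We may therefore assume that $\Psi_p(n,k)=n^\theta\kappa/k$.

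(a) Number the nodes of $B$ so that $\chi_k^A(i)=\chi_k^B(i)$ for all $i$. For $t<k$, the graphs then have the same round-$t$ classes. Each node also has the same number of neighbors in each of these classes in both graphs. Hence $E_tA=E_tB$, and so

$$AS_A-S_AB=AS_A-S_AA.$$

Lemma B.1 now proves (a).

(b) Let $P^*$ be optimal for (1), and put $P=S_AP^*S_B$. This matrix is doubly stochastic and $(k-1)$-colored. Moreover,

$$AP-PB=(AS_A-S_AA)P^*S_B+S_A(AP^*-P^*B)S_B+S_AP^*(BS_B-S_BB).$$

The middle term has norm at most $d_p(A,B)$, and Lemma B.1 bounds the other two.

Color refinement is stable after at most $n-1$ rounds, so $E_{n-1}$ commutes with $A$. For $k=n$, we take this matrix as $S_A$, and likewise for $B$. The two outer terms then vanish. $\square$

### B. Proof of Lemma B.1

The entry $(AE_t)_{ij}$ is the number of neighbors of $i$ in $\mathcal C_t(j)$, divided by $|\mathcal C_t(j)|$. It depends on $i$ only through $\chi_{t+1}(i)$, so $E_{t+1}AE_t=AE_t$. Define

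$$F_t=E_{t+1}-E_t,\qquad R_t=F_tAE_t=AE_t-E_tAE_t.$$

Then $AE_t-E_tA=R_t-R_t^\top$.

We will choose $\mathcal T\subseteq\{0,\dots,k-1\}$ with $|\mathcal T|\ge k/2$, and let $S_A$ be the mean of the matrices $E_t$ over $t\in\mathcal T$. Put $F=\sum_{t\in\mathcal T}|F_t|$ and $R=\sum_{t\in\mathcal T}|R_t|$. It suffices to prove that

$$\|R\|_p\lesssim\Delta^2n^{1/p}\kappa. \tag{11}$$

*Step 1: choice of rounds.* Say that $i$ is *halved* at time $t$ if $|\mathcal C_{t+1}(i)|\le|\mathcal C_t(i)|/2$. Let $h_t$ be the number of nodes halved at time $t$. Each of them satisfies $|\mathcal C_{t+1}(i)|\le h_t$.

For a fixed node, the new class sizes at its halving times, read backwards, are at least $1,2,4,\dots$. Hence

$$\sum_t\sqrt{h_t}\le\sum_i\ \sum_{t:\ i\text{ is halved at }t}|\mathcal C_{t+1}(i)|^{-1/2}\le4n.$$

The set $\mathcal T=\{t<k:h_t\le(8n/k)^2\}$ therefore has at least $k/2$ elements. Each node is halved at no more than $1+2\log_2(8n/k)$ times in $\mathcal T$.

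Row $i$ of $F_t$ has 1-norm $2(1-|\mathcal C_{t+1}(i)|/|\mathcal C_t(i)|)$. The halved nodes thus contribute at most $2h_t$ to $\|F_t\|_1$. Within a round-$t$ class $\mathcal C$, the other nodes, if any, form a single new class $\mathcal C'$. They contribute

$$2|\mathcal C'|\big(1-|\mathcal C'|/|\mathcal C|\big)\le2|\mathcal C\setminus\mathcal C'|.$$

Hence $\|F_t\|_1\le4h_t$, and

$$\|F\|_1\lesssim n\big(1+\ln(n/k)\big). \tag{12}$$

*Step 2: the case $1\le p\le2$.* As $t$ grows, $(E_t)_{ij}$ is nondecreasing while $j\in\mathcal C_t(i)$ and is zero afterwards. Therefore $F_{ij}\le2\max_t(E_t)_{ij}$.

The classes containing $i$ are nested. For each $x>0$, at most $1/x$ indices $j$ can therefore satisfy $\max_t(E_t)_{ij}\ge x$. It follows that the $a$-th largest entry in each row of $F$ is at most $2/a$. For $p>1$, this gives

$$\|F\|_p^p\le2^pn\sum_{a\ge1}a^{-p}\le4nq.$$

We also have $\|F\|_p^p\le2\|F\|_1$. Together with (12) and $\kappa\ge1$, these bounds give $\|F\|_p\lesssim n^{1/p}\kappa$.

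For nonnegative vectors $f_t$ and $g$, inequality (3) gives

$$\Big\langle g,\sum_tE_tf_t\Big\rangle\le\Big\langle\max_tE_tg,\ \sum_tf_t\Big\rangle\le p\,\|g\|_q\Big\|\sum_tf_t\Big\|_p.$$

Hence $\|\sum_tE_tf_t\|_p\le p\|\sum_tf_t\|_p$. Apply this to each column of the entry-wise inequality

$$R^\top\le\sum_{t\in\mathcal T}E_tA|F_t|.$$

We obtain $\|R\|_p\le p\|AF\|_p\le2\Delta\|F\|_p$, which proves (11) in this case.

*Step 3: the case $p>2$.* We first show that $R_{ij}\le1+\Delta^2$ for all $i,j$.

Column $j$ of $AE_t$ takes values in $[0,\min\{1,\Delta/|\mathcal C_t(j)|\}]$ and is constant on $\mathcal C_{t+1}(i)$. The entry $(R_t)_{ij}$ is the value of this column at $i$ minus its mean over $\mathcal C_t(i)$. Thus $|(R_t)_{ij}|\le1$ and

$$|(R_t)_{ij}|\le\Big(1-\frac{|\mathcal C_{t+1}(i)|}{|\mathcal C_t(i)|}\Big)\frac{\Delta}{|\mathcal C_t(j)|}.$$

Suppose that $i$ has a neighbor in $\mathcal C_t(j)$. Then so does every node of $\mathcal C_{t+1}(i)$, and hence $|\mathcal C_{t+1}(i)|\le\Delta|\mathcal C_t(j)|$. In this case,

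$$|(R_t)_{ij}|\le\Delta^2\Big(\frac1{|\mathcal C_{t+1}(i)|}-\frac1{|\mathcal C_t(i)|}\Big).$$

These terms sum to at most $\Delta^2$.

Let $t^*$ be the first time, if any, at which $i$ has no neighbor in $\mathcal C_{t^*}(j)$. This time contributes at most $1$. For $t>t^*$, no node of $\mathcal C_t(i)\subseteq\mathcal C_{t^*+1}(i)$ has a neighbor in $\mathcal C_t(j)\subseteq\mathcal C_{t^*}(j)$. Hence $(R_t)_{ij}=0$ for all such $t$.

This proves $\|R\|_\infty\le1+\Delta^2$. Step 2 gives $\|R\|_2\lesssim\Delta\sqrt n$ for the same set $\mathcal T$. Therefore

$$\|R\|_p\le\|R\|_2^{2/p}\|R\|_\infty^{1-2/p}\lesssim\Delta^2n^{1/p},$$

which proves (11). $\square$

## Appendix C: Proofs of Parallel Complexity Results

### A. Proof of Lemma V.1

We claim that, after round $t$, the state of a processor is a function of its type and the round-$t$ colors of its indices. Likewise, the state of a link is a function of its type and the round-$t$ colors of the indices of its endpoints. These functions depend on the input only through the two round-$t$ histograms.

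The claim holds for $t=0$. Assume that it holds for $t$, and consider the data used in the next round.

- The multiset received by $\mathsf f_{ij}$ or $\mathsf v_{ij}$ is determined by the round-$t$ colors of $i$ and $j$ and the multisets of round-$t$ colors of their neighbors. It is thus determined by $\chi^A_{t+1}(i)$ and $\chi^B_{t+1}(j)$.
- The multiset received by row $i$ is determined by $\chi^A_t(i)$ and the histogram of $B$. The same argument applies to columns.
- The multiset of all processor states is determined by the two histograms.

Colors and histograms determine those of all earlier rounds. The claim for processors follows, and the claim for links then follows from the second step of the round. Taking $t=k$ proves the lemma. $\square$

### B. Proof of Theorem V.2

(a) Take $A\equiv_kB$ from Theorem IV.1. By Lemma V.1, the algorithm returns the same estimate on $(A,A)$ and on $(A,B)$. Since $\bar d_p(A,A)=0$, its error on one of these inputs is at least $\bar d_p(A,B)/2$.

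(b) Take $A\equiv_{k+1}B$ from Theorem IV.1, numbered so that the round-$(k+1)$ colors agree node by node. The output $Z$ on $(A,A)$ is $k$-colored, so $Z=ZE_k$. As in Appendix B-A, $E_kA=E_kB$, and hence $ZA=ZB$. For every $P\in\mathcal W^n$, it follows that

$$d_p(A,B)\le\|AP-PB\|_p\le\|AZ-ZA\|_p+6\|Z-P\|_p.$$

Since $\Psi_p(n,k+1)\gtrsim\Psi_p(n,k)$, this proves (b) after decreasing $c$.

(c) Let both $\mathsf v_{ij}$ and $\mathsf f_{ij}$ hold $(\chi^A_t(i),\chi^B_t(j))$ after round $t$. Their first two types of links supply exactly the multisets needed for the next refinement. In round $k+1$, each processor reads both round-$k$ histograms from the global multiset.

Restrict Prob. (1) to $(k-1)$-colored matrices, with one variable for each pair of colors. The objective and constraints of this problem are determined by the two histograms. Every processor computes the same minimizer, for example the one of least Euclidean norm. Each $\mathsf v_{ij}$ then records its own entry and the objective value. Theorem IV.2(b) gives the stated guarantees. $\square$

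### C. Proof of Corollary V.3

Let $c$ be the constant of Theorem V.2. Choose $c'>0$ sufficiently small compared with $c$, and let $\varepsilon_0=c'$.

For $p>1$, take $k=\lfloor c'\min\{n,n^\theta/\varepsilon\}\rfloor$. Then $1\le k\le cn$ for large $n$, and $\Psi_p(n,k)\ge\varepsilon/c'$. By Theorem V.2(a), $k$ rounds do not suffice. Conversely, Theorem V.2(c) gives error at most $\varepsilon$ when

$$k=\min\big\{n,\ \lceil C\Delta^2q\,n^\theta/\varepsilon\rceil\big\}.$$

For $p=1$ and $\varepsilon\ge n^{-1/2}$, every $k=\Theta(\varepsilon^{-1}\ln n)$ satisfies $k=O(\sqrt n\ln n)$. For large $n$, we then have $k\le cn$ and

$$\tfrac13\ln n\le1+\ln(n/k)\le2\ln n.$$

Theorem V.2(a) rules out $k=\lfloor c'\varepsilon^{-1}\ln n\rfloor$. Theorem V.2(c) gives error at most $\varepsilon$ for $k=\lceil2C\Delta^2\varepsilon^{-1}\ln n\rceil$. $\square$
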